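\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\wsup}{\overset{w}{\geq}}
\newcommand{\maj}{\overset{m}{\geq}}

\title{A direct proof of Torrado's comparison theorem for coherent systems with heterogeneous and dependent components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract: }
A theorem of Torrado compares two coherent systems in the usual stochastic order when their parameter vectors are ordered by weak majorization. It assumes that the distortion functions and the marginal families are ordered, that the first distortion is Schur-concave, and that the first family is monotone and concave in its parameter. The existing proof rests on two preservation theorems for weak majorization. We prove the full statement from the definitions, without either theorem, by averaging two parameters at a time. The same argument gives the Schur-convex counterpart and, under convexity conditions, known comparisons of parallel and series systems with Archimedean copulas.

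\bigskip

Coherent systems, distortion functions, usual stochastic order, weak majorization, $T$-transforms, copulas.

\section{Introduction}

The lifetime distribution of a coherent system is obtained by applying an increasing function, called its distortion, to the distributions of the components (see \cite{NASS16}). The distortion records both the structure of the system and the copula. When the components differ through a real parameter, it is natural to ask how the spread of the parameters affects reliability.

For parallel and series systems with Archimedean copulas, this question is studied in \cite{LF15} and \cite{AHO26}, among others. \citet[Theorem 2.1]{T26} treats every Schur-concave distortion, provided that the marginal distribution is monotone and concave in the parameter. Her proof delegates the work to two results in \cite{MOA11}. The first, Theorem 5.A.2, carries weak majorization from the parameters to the failure probabilities. The second, Theorem 3.A.8, shows that increasing Schur-concave functions respect weak supermajorization. The textbook route to these results inserts an intermediate vector to pass from weak to ordinary majorization, characterizes the latter by doubly stochastic matrices, applies Jensen's inequality to each row, and then inserts another intermediate vector. A recent account of this machinery is \citet[Sections 4--7]{GMPR26}. The first result can also be proved with supporting slopes and summation by parts, but the second is then still needed.

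Here we give a proof that uses none of these results. Averaging two parameters cannot decrease the failure probability of the first system, and at most $n-1$ averagings make the two parameter vectors comparable coordinate by coordinate. We never have to equalize the totals of the two vectors, or to show that the failure probabilities at the two vectors are weakly majorized.

The averaging device is classical and goes back to \cite{M03} and \cite{HLP52}. The step that fixes one coordinate at a time is adapted from the inductive proof of the Hardy--Littlewood--P\'olya theorem (see \citet[Theorem II.1.10]{B97} or \citet[Theorem 4.2]{GMPR26}) and from \cite{CL83}. The reduction of weak majorization to two coordinates appears in \cite{C76}, its description by transfers and increments in \cite{ER22}, and composition rules for Schur-concave functions in \citet[Section 3.B]{MOA11}. We claim no new fact about majorization. The simplification is that this one step, applied directly under the weak hypothesis, proves the whole theorem.

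The words increasing and decreasing are meant in the weak sense. Inequalities between vectors are coordinatewise, and $f(\bm x)$ stands for $(f(x_1),\ldots,f(x_n))$ when $f$ is a function of one variable. The majorization orders are defined in the Appendix.

Section \ref{sec_main} contains the proof of the main theorem and of its Schur-convex counterpart. Section \ref{sec_arq} applies the argument to Archimedean copulas, and Section \ref{sec_end} closes with some comments.

\section{General results}\label{sec_main}

A distortion function is an increasing map $D:[0,1]^n\to[0,1]$ with $D(0,\ldots,0)=0$ and $D(1,\ldots,1)=1$. Let $F(t,\lambda)$ and $G(t,\lambda)$ be distribution functions in $t$, indexed by a parameter $\lambda$ in an interval $I$. Given distortions $D_1,D_2$ and vectors $\bm\lambda,\bm\lambda^*\in I^n$, the two systems have distribution functions
\[
F_{D_1}(t)=D_1\big(F(t,\lambda_1),\ldots,F(t,\lambda_n)\big),\qquad
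F_{D_2}(t)=D_2\big(G(t,\lambda_1^*),\ldots,G(t,\lambda_n^*)\big).
\]
The usual stochastic order $F_{D_1}\geq_{ST}F_{D_2}$ means that $F_{D_1}(t)\leq F_{D_2}(t)$ for all $t$. Likewise, $F\geq_{ST}G$ means that $F(t,\lambda)\leq G(t,\lambda)$ for all $t$ and $\lambda$.

A \emph{$T$-transform} is a linear map of the form
\[
T\bm x=p\,\bm x+(1-p)\,\bm x',\qquad 0\leq p\leq 1,
\]
where $\bm x'$ is $\bm x$ with two given coordinates exchanged. It keeps the sum of these two coordinates, leaves the others unchanged, and maps $I^n$ into itself.

\begin{theorem}[Torrado]\label{th_main}
Assume that $D_1$ is Schur-concave, $D_1\leq D_2$ and $F\geq_{ST}G$, and that $\lambda\mapsto F(t,\lambda)$ is concave and increasing (decreasing) for every $t$. Then $\bm\lambda\wsup\bm\lambda^*$ $(\bm\lambda\geq_w\bm\lambda^*)$ implies $F_{D_1}\geq_{ST}F_{D_2}$.
\end{theorem}

\begin{proof}
Fix $t$, and put $f=F(t,\cdot)$ and $\Phi(\bm x)=D_1(f(\bm x))$. Then $\Phi(\bm\lambda)=F_{D_1}(t)$. Also $\Phi(\bm\lambda^*)\leq F_{D_2}(t)$, since $D_1\leq D_2$, $F\leq G$ and $D_2$ is increasing. So it suffices to show that $\Phi(\bm\lambda)\leq\Phi(\bm\lambda^*)$.

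\medskip
\emph{Step 1: one averaging.}
Every vector $\bm u$ majorizes $T\bm u$. Indeed, the totals agree, and any $k$ coordinates of $\bm u$ or of $\bm u'$, hence also of $T\bm u$, add up to at least the sum of the $k$ smallest coordinates of $\bm u$. Moreover, $Tf(\bm x)\leq f(T\bm x)$ by the definition of concavity. As $D_1$ is Schur-concave and increasing,
\begin{equation}\label{eq_T}
\Phi(\bm x)=D_1\big(f(\bm x)\big)\leq D_1\big(Tf(\bm x)\big)\leq D_1\big(f(T\bm x)\big)=\Phi(T\bm x).
\end{equation}
In particular, taking $p=0$ shows that $\Phi$ is symmetric.

\medskip
\emph{Step 2: repeated averaging.}
Passing to $\Phi(-\,\cdot\,)$, $-\bm\lambda$ and $-\bm\lambda^*$ turns the case in parentheses into the other one, so let $\Phi$ be increasing and $\bm\lambda\wsup\bm\lambda^*$. The increasing arrangements $\bm x$ of $\bm\lambda$ and $\bm y$ of $\bm\lambda^*$ then satisfy
\begin{equation}\label{eq_sums}
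x_1+\cdots+x_k\leq y_1+\cdots+y_k,\qquad k=1,\ldots,n.
\end{equation}
We modify $\bm x$, preserving \eqref{eq_sums}, until $\bm x\leq\bm y$. The vector $\bm x$ need not stay sorted.

If $\bm x\nleq\bm y$, let $i$ be the first index with $x_i\neq y_i$ and $j$ the first with $x_j>y_j$. By \eqref{eq_sums}, $x_i<y_i$. Hence $i<j$ and
\[
x_i<y_i\leq y_j<x_j .
\]
Therefore a $T$-transform on the coordinates $i$ and $j$ moves $x_i$ to $y_i$. The new vector still satisfies \eqref{eq_sums}: for $k<j$ the inequality holds term by term, and for $k\geq j$ the sum has not changed. It also agrees with $\bm y$ in the first $i$ places. Thus $i$ grows at each repetition, and after at most $n-1$ transforms we reach a vector $\bm z\leq\bm y$. By \eqref{eq_T}, symmetry and monotonicity,
\[
\Phi(\bm\lambda)\leq\Phi(\bm z)\leq\Phi(\bm y)=\Phi(\bm\lambda^*),
\]
as required.
\end{proof}

\begin{remark}\label{rem_step}
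Step 2 does not depend on the form of $\Phi$. It shows that $\bm\lambda\wsup\bm\lambda^*$ $(\bm\lambda\geq_w\bm\lambda^*)$ implies $\Phi(\bm\lambda)\leq\Phi(\bm\lambda^*)$ for every increasing (decreasing) $\Phi:I^n\to\mathbb R$ such that $\Phi(\bm x)\leq\Phi(T\bm x)$ for all $\bm x$ and $T$.
\end{remark}

\begin{remark}
If $\bm\lambda\maj\bm\lambda^*$, then $\bm z$ and $\bm y$ have the same total, so $\bm z\leq\bm y$ forces $\bm z=\bm y$. In this case the monotonicity of $F$ in $\lambda$ is not used. This gives Remark 2.2 of \cite{T26}.
\end{remark}

A small example shows the procedure at work.

\begin{example}
For $\bm\lambda=(1,2,7,8)\wsup\bm\lambda^*=(3,4,6,7)$, Step 2 uses $(i,j)=(1,3)$ and then $(i,j)=(2,4)$. It yields
\[
\Phi(1,2,7,8)\leq\Phi(3,2,5,8)\leq\Phi(3,4,5,6)\leq\Phi(3,4,6,7).
\]
The second vector is not sorted, and the difference between the totals is absorbed in the last inequality.
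\end{example}

The companion result for Schur-convex distortions, Theorem 2.8 of \cite{T26}, follows by a change of sign.

\begin{theorem}\label{th_dual}
Assume that $D_1$ is Schur-convex, $D_1\geq D_2$ and $F\leq_{ST}G$, and that $\lambda\mapsto F(t,\lambda)$ is convex and decreasing (increasing) for every $t$. Then $\bm\lambda\wsup\bm\lambda^*$ $(\bm\lambda\geq_w\bm\lambda^*)$ implies $F_{D_1}\leq_{ST}F_{D_2}$.
\end{theorem}

\begin{proof}
With $\Phi$ as before, both inequalities in \eqref{eq_T} are reversed. Remark \ref{rem_step} therefore applies to $-\Phi$, and $F_{D_1}(t)=\Phi(\bm\lambda)\geq\Phi(\bm\lambda^*)\geq F_{D_2}(t)$.
\end{proof}

\section{Archimedean copulas for parallel and series systems}\label{sec_arq}

The same argument replaces the derivative computations behind the four propositions in Section 3 of \cite{T26}. An Archimedean copula has the form
\[
C_\psi(\bm u)=\psi\big(\phi(u_1)+\cdots+\phi(u_n)\big).
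\]
We only use that the generator $\psi:[0,\infty]\to[0,1]$ is continuous and decreasing, with $\psi(0)=1$ and $\psi(\infty)=0$, and that $\phi(u)=\min\{s:\psi(s)\leq u\}$. In particular, $\psi(\phi(u))=u$. Convex functions are allowed to take the value $+\infty$. Below, $X_i\sim F(t,\lambda_i)$ and $Y_i\sim G(t,\lambda_i^*)$ for $i=1,\ldots,n$.

\subsection{Parallel systems}

The lifetimes are now $X_{n:n}=\max_iX_i$ and $Y_{n:n}=\max_iY_i$, and the distortions are the copulas. The next statement combines Propositions 3.3 and 3.7 of \cite{T26}.

\begin{proposition}\label{prop_par}
Let $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ have Archimedean copulas $C_{\psi_1}\leq C_{\psi_2}$, respectively. Assume that $F\geq_{ST}G$, that $F(t,\lambda)$ is increasing (decreasing) in $\lambda$, and that either
\begin{itemize}
\item[i)] $\phi_1(F(t,\lambda))$ is convex in $\lambda$, or
\item[ii)] $F(t,\lambda)$ is log-concave in $\lambda$ and $\psi_1$ is log-convex.
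\end{itemize}
Then $\bm\lambda\wsup\bm\lambda^*$ $(\bm\lambda\geq_w\bm\lambda^*)$ implies $X_{n:n}\geq_{ST}Y_{n:n}$.
\end{proposition}

\begin{proof}
Fix $t$, and put $f=F(t,\cdot)$ and $g=\phi_1\circ f$. Under ii), if $g(a)$ and $g(b)$ are finite and $0<p<1$, then
\[
\psi_1\big(pg(a)+(1-p)g(b)\big)\leq f(a)^pf(b)^{1-p}\leq f\big(pa+(1-p)b\big).
\]
By the definition of $\phi_1$, this gives $g(pa+(1-p)b)\leq pg(a)+(1-p)g(b)$. So $g$ is convex in both cases, and a $T$-transform cannot increase $\sum_ig(x_i)$. As $\psi_1$ is decreasing, Remark \ref{rem_step} applies to $\Phi(\bm x)=\psi_1(\sum_ig(x_i))=C_{\psi_1}(f(\bm x))$. Hence $P(X_{n:n}\leq t)=\Phi(\bm\lambda)\leq\Phi(\bm\lambda^*)\leq P(Y_{n:n}\leq t)$.
\end{proof}

\subsection{Series systems}

For $X_{1:n}=\min_iX_i$ and $Y_{1:n}=\min_iY_i$, we work with $\bar F=1-F$ and $\bar G=1-G$.

\begin{proposition}\label{prop_ser}
Let $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ have Archimedean survival copulas $C_{\psi_1}\leq C_{\psi_2}$, respectively. Assume that $F\leq_{ST}G$, that $F(t,\lambda)$ is decreasing (increasing) in $\lambda$, and that i) or ii) above holds with $\bar F$ in place of $F$. Then $\bm\lambda\wsup\bm\lambda^*$ $(\bm\lambda\geq_w\bm\lambda^*)$ implies $X_{1:n}\leq_{ST}Y_{1:n}$.
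\end{proposition}

\begin{proof}
Take $f=\bar F(t,\cdot)$ in the preceding proof. Since $\bar F\leq\bar G$, we obtain $P(X_{1:n}>t)=\Phi(\bm\lambda)\leq\Phi(\bm\lambda^*)\leq P(Y_{1:n}>t)$.
\end{proof}

This covers Propositions 3.11 and 3.16 of \cite{T26}. The latter is printed with $F\geq_{ST}G$, but the case of equal copulas and equal parameter vectors shows that it should read $F\leq_{ST}G$. Independent components correspond to $\psi_1(s)=\psi_2(s)=e^{-s}$. For them, condition ii) is just log-concavity in $\lambda$ of $F$ for parallel systems, and of $\bar F$ for series systems.

\section{Concluding remarks}\label{sec_end}

We have proved Theorem \ref{th_main} under its original hypotheses, with no appeal to outside results and no continuity or differentiability assumptions. Concavity and Schur-concavity enter only in \eqref{eq_T}, where two coordinates vary, and monotonicity in the parameter enters only in the comparison of $\bm z$ with $\bm y$. For other models that are monotone in the parameter, Remark \ref{rem_step} reduces the comparison to checking the effect of averaging two parameters.

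\section*{Appendix}

We recall the standard definitions (see \cite{MOA11}). Write $x_{1:n}\leq\cdots\leq x_{n:n}$ for the ordered coordinates of $\bm x\in\mathbb R^n$.
\begin{itemize}
\item[a)] Weak supermajorization, $\bm x\wsup\bm y$, means $\sum_{i=1}^kx_{i:n}\leq\sum_{i=1}^ky_{i:n}$ for $k=1,\ldots,n$.
\item[b)] Weak submajorization, $\bm x\geq_w\bm y$, means $\sum_{i=k}^nx_{i:n}\geq\sum_{i=k}^ny_{i:n}$ for $k=1,\ldots,n$. Equivalently, $-\bm x\wsup-\bm y$.
\item[c)] The vector $\bm x$ majorizes $\bm y$, written $\bm x\maj\bm y$, if $\bm x\wsup\bm y$ and $\sum_ix_i=\sum_iy_i$.
\item[d)] A function $D$ is Schur-concave if $\bm u\maj\bm v$ implies $D(\bm u)\leq D(\bm v)$, and Schur-convex if $-D$ is Schur-concave.
\end{itemize}

\end{document}
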